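# Peak versus Total Communication in Distributed PageRank Computation – Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank algorithms in the congested clique are usually compared by rounds and by bits per link. Neither measure prevents one node from handling $\Omega(n)$ bits. We ask how much the busiest node must communicate. We determine the worst-case answer for randomized algorithms, up to polylogarithmic factors, on unweighted $n$-node graphs whose edges are known to both endpoints, with constant restart probability and relative error $1/\mathrm{polylog}\,n$.

The peak load $\Lambda$ and the average load $\lambda\le\sqrt n$ obey the tradeoff $\Lambda\lambda=\tilde\Theta(n)$. The best peak load is thus $\tilde\Theta(\sqrt n)$, and we attain it in $O(\log\log n)$ rounds with $O(\log n)$ bits of bandwidth. If the nodes share randomness and talk to a server, each uploading $U$ bits and downloading $D$ bits, the tradeoff is $U(U+D)=\tilde\Theta(n)$. The lower bounds hold on connected undirected graphs, and the algorithms also handle directed graphs without sinks.

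## 1. Introduction

PageRank (Page et al., 1999) scores the nodes of a graph by the stationary distribution of a random walk that restarts at a uniform node with probability $\alpha$. It is a standard workload for vertex-centric systems (Malewicz et al., 2010), where each node holds its own edges and exchanges messages with other nodes.

Das Sarma et al. (2015) and Luo (2019) reduced the number of rounds that this computation takes. Luo (2020) then turned to communication cost. For undirected graphs and relative error $1/\mathrm{polylog}\,n$, that work uses $O(\log\log n)$ rounds and $O(\log^3 n)$ bits per link per round.

However, a node has $n-1$ links, and each of these algorithms can make a hub use a constant fraction of them. It is not clear that this is necessary. Every edge of a hub is also known to its other endpoint, so other nodes might do the hub's work. We determine how far this is possible and what it costs them.

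**Our Contributions.** The *load* of a node is the number of bits it sends and receives in the whole execution, including message headers. For unweighted graphs with edges known to both endpoints, constant $\alpha$, and relative error $1/\mathrm{polylog}\,n$, we prove the following.

- For every $1\le\lambda\le\sqrt n$, peak load $\tilde O(n/\lambda)$ and average load $\tilde O(\lambda)$ can be achieved together. If $\lambda=n^{\Omega(1)}$, then $O(\log\log n)$ rounds and $O(\log n)$ bits of bandwidth suffice (Theorem 1).
- With a server and shared randomness, upload $\tilde O(U)$ and download $\tilde O(D)$ suffice whenever $U(U+D)\ge n$ (Theorem 2). In particular, upload $\tilde O(\sqrt n)$ needs only polylogarithmic download. The server reconstructs the relevant edges of a hub with help from nodes that need not be adjacent to it.
- Both tradeoffs are optimal up to polylogarithmic factors, for any number of rounds and even for any constant approximation factor (Theorem 3).

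Consequently, near-linear total communication forces a near-linear peak load on some graphs, and the optimal peak load requires $\tilde\Theta(n^{3/2})$ bits in total.

## 2. Preliminaries

**Graphs.** The input is a simple unweighted directed graph on $V=\{1,\dots,n\}$. Node $u$ has out-neighborhood $N(u)$ and out-degree $d(u)\ge1$. An undirected edge counts as two opposite edges. Every node initially knows $n$ and the identifiers of its in-neighbors and out-neighbors.

**Congested Clique and Load.** Any two nodes can exchange messages in synchronous rounds. The number of rounds is fixed in advance, and local computation is free. A shared random string is available, although among our algorithms only the repair procedure of Section 4.3 needs it.

Each message is a self-delimiting string whose header names its sender, receiver and round. This rules out free signaling through timing. With polynomially many rounds, it adds $O(\log n)$ bits per message.

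The *load* of a node is the total length of all messages that it sends or receives. The *peak load* and *average load* are the maximum and the mean over the nodes. The *bandwidth* is the largest number of bits on one link in one round. A *word* has $O(\log n)$ bits.

**Server Model.** Here every message goes to or from an additional party, the server, which has no input and is not charged. The *upload* and *download* are the largest total numbers of bits that a node sends and receives, respectively.

**The Problem of PageRank Approximation.** Put $\beta=1-\alpha$. PageRank is the probability vector satisfying
$$\pi(v)=\frac{\alpha}{n}+\beta\sum_{u:\,v\in N(u)}\frac{\pi(u)}{d(u)}.\tag{1}$$
Every node $v$ must output $\hat\pi(v)$ with $|\hat\pi(v)-\pi(v)|\le\epsilon\pi(v)$. We take $\epsilon=\log^{-c}n$, where $c>0$ and $\alpha\in(0,1)$ are constants.

The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. "With high probability" (w.h.p.) means with failure probability at most $n^{-a}$, for any prescribed constant $a$. We often use the following Chernoff bounds. A sum of independent indicators with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$, and it is at most $2m+O(\log n)$ w.h.p.

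**Trials.** Let $M(u,v)=\beta/d(u)$ for $v\in N(u)$, and $M(u,v)=0$ otherwise. Every entry of $M^j$ is at most $\beta^j$. Define
$$L=\Big\lceil\log_{1/\beta}\frac{2n}{\alpha\epsilon}\Big\rceil,\qquad \tau_t=\mathbf 1^{\mathsf T}M^t,\qquad p=\sum_{t<L}\tau_t .$$
Since $n\pi/\alpha=\sum_{t\ge0}\tau_t$, we have
$$1\le p(v)\le \frac{n\pi(v)}{\alpha}\le p(v)+\frac\epsilon2,\qquad \sum_v p(v)\le\frac n\alpha.\tag{2}$$
Set $\Gamma=4L/\alpha$ and $k=\lceil4\Gamma/\epsilon^2\rceil$. Both are $\tilde O(1)$.

**Definition 1.** *A trial of granularity $\theta$ is a sequence of nonnegative random vectors $\hat\tau_0,\dots,\hat\tau_{L-1}$ such that $\mathbb E\hat\tau_t(v)=\tau_t(v)$ and $\operatorname{Var}\hat\tau_t(v)\le\theta\tau_t(v)/\alpha$ for all $t$ and $v$.*

**Lemma 1.** *Let $\hat p(v)$ be the median of $\sum_t\hat\tau_t(v)$ over a suitable number $J=O(\log n)$ of independent trials of granularity $\theta$. Then, w.h.p., $|\hat p(v)-p(v)|\le\sqrt{\Gamma\theta p(v)}$ for all $v$. If $\theta=1/k$, then $\hat\pi=\alpha\hat p/n$ has relative error at most $\epsilon$ on this event.*

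*Proof.* By Cauchy–Schwarz, the sum in one trial has variance at most $L\theta p(v)/\alpha=\Gamma\theta p(v)/4$. By Chebyshev's inequality, it violates the stated bound with probability at most $1/4$. A Chernoff bound for the median and a union bound give the first claim. For $\theta=1/k$ the deviation is at most $\epsilon p(v)/2$, and (2) gives the second claim. □

## 3. Main Competitors

**Token Walks.** The basic algorithm of Das Sarma et al. (2015) moves $\tilde O(n)$ random tokens for $O(\log n)$ rounds. Its average load is $\tilde O(1)$, but the center of a star has load $\Omega(n)$.

**Radar-Push and Fractional-Push.** Radar-Push (Luo, 2019) starts $d(u)$ walks at each node $u$ and joins them by doubling. Luo (2020) precedes it with Fractional-Push, which sends a share of each node's mass over every incident edge. On dense graphs, both the peak and the average load are $\Omega(n)$.

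**Models with Bounded Machines.** Pandurangan et al. (2018) show that PageRank takes $\tilde\Theta(n/z^2)$ rounds on $z$ machines. Their lower bound is vacuous at one node per machine. Their algorithm lets receiving machines distribute the tokens of heavy nodes, an idea we also use.

Łącki et al. (2020) compute undirected PageRank in $O(\log\log n)$ rounds on machines with strongly sublinear memory. In their model the edges are spread evenly from the start, so the cost of getting information out of a hub does not arise.

The node-capacitated clique of Augustine et al. (2019) does charge this cost, and Robinson (2021) proves lower bounds for spanners in it. We know of no earlier tight bound on the load of PageRank.

**Borrowed Tools.** Randomized pushes appear in local PageRank estimation (Wang & Wei, 2023). Refining the number of walks prepared at each node follows Łącki et al. (2020) and Kapralov et al. (2021). Our repair procedure combines declustered parity from storage systems (Holland & Gibson, 1992) with cancellation between the two copies of an edge, as in graph sketching (Ahn et al., 2012). Many disjointness instances sharing one set appear in the coordinator lower bounds of Phillips et al. (2012) and Woodruff & Zhang (2012). Our lower bound must also handle the second endpoint of every edge.

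## 4. Our Idea: Let Other Nodes Push for a Hub

The number of tokens that crosses an edge can be worked out by its sender, by its receiver, or by a server with help from third parties. We first define a random process for which this choice does not matter. We then make the choice according to the communication budget.

### 4.1. Main Algorithm and Correctness

Algorithm 1 is Fractional-Push with independent rounding on the edges. The variables $\xi_t(u,v)$ are independent and uniform in $[0,1)$. They are defined for all pairs of nodes, including non-edges.

> **Algorithm 1: One trial of Rounded-Push**
>
> 1. Set $x_0(u)=k$ for every node $u$.
> 2. For $t=0,\dots,L-2$, set $\rho_t(u)=\beta x_t(u)/d(u)$ and
> $$x_{t+1}(v)=\sum_{u:\,v\in N(u)}\lfloor\rho_t(u)+\xi_t(u,v)\rfloor .$$
> 3. Return $\hat\tau_t=x_t/k$ for $t<L$.

We call each summand the number of *tokens* on the edge $(u,v)$. An edge is *active* if it carries at least one token.

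**Lemma 2.** *Algorithm 1 is a trial of granularity $1/k$. W.h.p., at every step $\sum_u x_t(u)\le nk$, and every node $u$ has at most $2x_t(u)+O(\log n)$ active out-edges.*

*Proof.* The number of tokens on $(u,v)$ has conditional mean $\rho_t(u)$ and conditional variance at most $\rho_t(u)$. Hence $\mathbb Ex_t=k\tau_t$.

Put $\eta_j=x_j-x_{j-1}M$. Given the past, its coordinates are independent and centered, and $\eta_j(w)$ has variance at most $(x_{j-1}M)(w)$. Since $x_t-k\tau_t=\sum_{j=1}^t\eta_jM^{t-j}$,
$$\operatorname{Var}x_t(v)\le k\sum_{j=1}^t\sum_w\tau_j(w)M^{t-j}(w,v)^2\le k\sum_{j=1}^t\beta^{t-j}\tau_t(v)\le\frac{k\tau_t(v)}\alpha .$$
This proves the first claim.

Given a past with $\sum_ux_t(u)\le nk$, the next total is a sum of independent indicators, some of them constant, with mean at most $\beta nk$. It exceeds $nk$ with probability $e^{-\Omega(n)}$. Finally, the out-edges of $u$ are active independently, and the expected number of active ones is at most $x_t(u)$. □

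We run $J$ trials in parallel and apply Lemma 1. It remains to deliver $x_{t+1}(v)$ to each node $v$ cheaply.

### 4.2. Load, Round Complexity and Bandwidth in the Clique

Fix $1\le\lambda\le\sqrt n$, and note that $\lambda\le\sqrt n\le n/\lambda$.

**Announcements.** Suppose $O(\lambda)$ nodes each want to tell one word to everybody. Split $V$ into $O(\sqrt n)$ blocks of size $O(\sqrt n)$. For each block, each announcing node chooses a random relay, which forwards the word to that block. There are $O(n)$ choices, so w.h.p. each node is chosen $O(\log n)$ times. This takes two rounds, with peak load $\tilde O(\sqrt n)$ and average load $\tilde O(\lambda)$.

**Load.** At step $t$, call $u$ *heavy* if $x_t(u)>kn/\lambda$, and *light* otherwise. By Lemma 2 there are at most $\lambda$ heavy nodes. Each announces $(u,x_t(u),d(u))$. Every node then computes for itself the tokens from its heavy in-neighbors.

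A light node creates one record, consisting of a destination and a token count, for each active out-edge. There are $\tilde O(n/\lambda)$ records per light node and $\tilde O(n)$ in total. Each record goes to a random one of $\lceil\sqrt n\rceil$ fixed collectors, so w.h.p. each collector receives $\tilde O(\sqrt n)$ records. A collector adds up its records by destination and forwards the nonzero sums. Each destination receives at most $\lceil\sqrt n\rceil$ sums.

Algorithm 1 therefore takes $O(\log n)$ rounds, with peak load $\tilde O(n/\lambda)$ and average load $\tilde O(\lambda)$.

**Bandwidth.** We send every word through an independent random intermediate node (Valiant, 1982). Suppose each node sends and receives at most $Z$ words in a round. In either hop, the number of words on a directed link is dominated by $\mathrm{Bin}(Z,1/n)$. W.h.p. this is $O(Z/n+\log n)$. It is $O(1)$ if $Z\le n^{1-\Omega(1)}$, since it reaches $j$ with probability at most $(Z/n)^j$. Acting as an intermediate adds $\tilde O(\lambda)$ to each load.

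**Round Complexity.** To reach $O(\log\log n)$ rounds, we prepare all steps in advance. Given positive integer quotas $q(u)$, a *slot trial* has a slot $(t,u,i)$ for every layer $t<L$, node $u$ and index $1\le i\le q(u)$.

Each slot with $t<L-1$ independently chooses a uniform $v\in N(u)$ and points to a uniform slot of $v$ in layer $t+1$. Each slot $(0,u,i)$ has weight $1/q(u)$. Let $\hat\tau_t(v)$ be $\beta^t$ times the total weight of the layer-0 slots whose pointer path visits $v$ in layer $t$.

**Lemma 3.** *If $q(u)\ge p(u)/\theta$ for all $u$, a slot trial has granularity $\theta$.*

*Proof.* Each path follows a random walk, so the estimate is unbiased. The expected weight that reaches the slot $(j,w,i)$ is $\beta^{-j}\tau_j(w)/q(w)$.

Take two layer-0 slots $a,a'$, possibly equal. Their paths move independently until they first share a slot, and together afterwards. Couple them with two independent paths up to that meeting. This shows that the covariance of their indicators of visiting $v$ in layer $t$ is at most the probability that they meet by layer $t$ and then visit $v$ there.

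The probability that they first meet at a slot $z$ is at most $\Pr[a\text{ reaches }z]\Pr[a'\text{ reaches }z]$. Pointers from $z$ onward are independent of this event. Summing over the weighted pairs gives
$$\operatorname{Var}\hat\tau_t(v)\le\sum_{j\le t}\beta^{t-j}\sum_w\frac{\tau_j(w)^2}{q(w)}M^{t-j}(w,v)\le\theta\sum_{j\le t}\beta^{t-j}\tau_t(v)\le\frac{\theta\tau_t(v)}\alpha .\qquad\square$$

The required quotas depend on the unknown vector $p$. Algorithm 2 obtains them from coarser estimates.

> **Algorithm 2: Refining the quotas**
>
> 1. Set $\theta=n/\alpha$ and $q(u)=1$ for all $u$.
> 2. Run $J$ slot trials and compute the medians $\hat p$.
> 3. If $\theta=1/k$, return $\alpha\hat p/n$.
> 4. Set $\theta'=\max(\theta/\lambda,1/k)$. Let $q(u)$ be the least power of two that is at least $(2\hat p(u)+\Gamma\theta)/\theta'$.
> 5. Set $\theta=\theta'$ and go to line 2.

We claim that w.h.p. every execution of line 2 satisfies
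$$p(u)/\theta\le q(u)\le6kp(u)+4\Gamma\lambda\quad\text{for all }u.\tag{3}$$
Initially this follows from (2). If it holds in one iteration, Lemmas 1 and 3 give $|\hat p-p|\le(p+\Gamma\theta)/2$ in every coordinate. Hence
$$p\le2\hat p+\Gamma\theta\le3p+2\Gamma\theta .$$
The number rounded up in line 4 is at least one, so rounding at most doubles it. As $1/\theta'\le k$ and $\theta/\theta'\le\lambda$, inequality (3) holds in the next iteration. The output is therefore correct by Lemma 1.

If $\lambda\ge n^\delta$ for a constant $\delta>0$, there are $O(1)$ iterations. Appendix A implements each in $O(\log\log n)$ rounds with the same load bounds as above. Routing through random intermediate nodes then gives the following result.

**Theorem 1.** *In the setting of Section 2, for every $1\le\lambda\le\sqrt n$, PageRank can be approximated w.h.p. with peak load $\tilde O(n/\lambda)$ and average load $\tilde O(\lambda)$, in $O(\log n)$ rounds with bandwidth $\tilde O(1)$. If $\lambda\ge n^\delta$ for a constant $\delta>0$, these loads can be achieved in $O(\log\log n)$ rounds with bandwidth $O(\log n)$.*

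### 4.3. Upload and Download with a Server

We return to Algorithm 1. The server first collects all degrees. It maintains $x_t$ and tells each node its own coordinate.

**Small Upload.** Given $U\ge1$, call $u$ heavy if $x_t(u)>kU$. Light nodes upload their active out-edges and token counts. The server sends everybody the triples $(u,x_t(u),d(u))$ of the at most $n/U$ heavy nodes. Each node uploads the total number of tokens from its heavy in-neighbors. The upload is $\tilde O(U)$ and the download is $\tilde O(n/U)$.

**Small Download.** At $U=\sqrt n$, this method sends everyone a list of up to $\sqrt n$ heavy nodes. We now avoid that list. The server treats the edges of a heavy node as erased data and repairs them, so that no node has to learn more than $\tilde O(1)$ heavy identities.

**Lemma 4.** *With shared randomness, a step of Algorithm 1 with $\sum_ux_t(u)\le nk$ can be carried out w.h.p. in $O(1)$ rounds, with upload $\tilde O(\sqrt n)$ and download $\tilde O(1)$.*

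*Proof.* Let $Q$ be the least power of two with $Q\ge\sqrt n$. Nodes with $x_t(u)\le kQ$ upload their active out-edges directly. Every other node has a unique *scale* $h\in\{2,4,\dots,Q\}$ with
$$khQ/2<x_t(u)\le khQ .$$
There are at most $2Q/h$ nodes of scale $h$. For such a node put
$$R_u=\{v\in V:\rho_t(u)+\xi_t(u,v)\ge1\}.$$
Anyone who knows $(u,x_t(u),d(u))$ can compute $R_u$. The active out-edges of $u$ lead to $N(u)\cap R_u$. It suffices for the server to learn this set, because it can then compute the token counts.

*Sketches.* Put $\sigma=2kQ$ and fix a prime in $(n,2n]$. For a vector $y$ indexed by $V$, let $\mathrm{sk}(y)$ consist of the sums $\sum_vy(v)v^j$ modulo this prime, for $0\le j<2\sigma$. This sketch is linear and has $\tilde O(\sqrt n)$ bits. Any $2\sigma$ or fewer columns of its Vandermonde matrix are independent. Thus a set of size at most $\sigma$ can be recovered from the sketch of its indicator vector.

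*Buckets.* We treat all scales in parallel. For scale $h$, take fresh, independent, uniformly random shared maps
$$\gamma:V\to[h],\qquad\phi:V\to[Q/h],\qquad f_1,\dots,f_h:V\to[h].$$
Call $\gamma(v)$ the *class* of $v$ and $\phi(v)$ its *group*. For each class $a$, the map $w\mapsto(\phi(w),f_a(w))$ partitions $V$ into $Q$ possibly empty *$a$-buckets*. Write $R_{u,a}=R_u\cap\gamma^{-1}(a)$. The messages are as follows.

1. Every node $v$ uploads its number of in-neighbors in each $\gamma(v)$-bucket.
2. The server sends every node $w$ the triples $(u,x_t(u),d(u))$ of the scale-$h$ nodes $u\ne w$ in its group.
3. For each such $u$ and each $a$ with $f_a(w)=f_a(u)$, node $w$ uploads $\mathrm{sk}(\mathbf 1_{N(w)\cap R_{u,a}})$.

*Recovery.* Fix a scale-$h$ node $u$ and a class $a$, and let $B$ be the $a$-bucket containing $u$. For $v\in R_{u,a}$, let $y(v)$ be the count that $v$ uploaded for $B$. Put $y(v)=0$ elsewhere. Counting the same edges at their other endpoints gives
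$$y=\sum_{w\in B}\mathbf 1_{N(w)\cap R_{u,a}} .$$
The server can therefore compute
$$\mathrm{sk}(\mathbf 1_{N(u)\cap R_{u,a}})=\mathrm{sk}(y)-\sum_{w\in B\setminus\{u\}}\mathrm{sk}(\mathbf 1_{N(w)\cap R_{u,a}}).$$
The size of $N(u)\cap R_{u,a}$ is binomial with mean at most $x_t(u)/h\le kQ$, so w.h.p. it is at most $\sigma$. The server recovers this set for every $a$ and takes the union.

*Cost.* The first message has $Q$ words. A group contains at most two scale-$h$ nodes in expectation, and hence $O(\log n)$ w.h.p. This bounds the download. For $w\ne u$, the number of classes $a$ with $f_a(w)=f_a(u)$ is $\mathrm{Bin}(h,1/h)$, which is $O(\log n)$ w.h.p. So each node uploads $O(\log^2n)$ sketches for each of the $O(\log n)$ scales. □

**Theorem 2.** *In the server model of Section 2, let $U,D\ge1$ satisfy $U(U+D)\ge n$. With shared randomness, PageRank can be approximated w.h.p. in $O(\log n)$ rounds, with upload $\tilde O(U)$ and download $\tilde O(D)$.*

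*Proof.* If $U^2\ge n/2$, use Lemma 4. Otherwise $n/U\le2D$, and the small-upload method applies. □

## 5. Matching Lower Bounds

For $\kappa\ge1$, call $\hat\pi$ a *$\kappa$-approximation* if $\pi(v)/\kappa\le\hat\pi(v)\le\kappa\pi(v)$ for all $v$. Relative error at most $1/2$ gives a 2-approximation. Both tradeoffs follow from one statement.

**Lemma 5.** *Let $s,C\ge\log n$. Consider an algorithm that may use both direct messages and a server. Suppose that on every connected undirected $n$-node graph, with probability at least $1/2$, all of the following hold:*

- *the output is a $\kappa$-approximation;*
- *every node sends at most $s$ bits;*
- *all but $n/10$ nodes have load at most $C$.*

*Then $sC=\Omega(n/\kappa^4)$, where the constant depends only on $\alpha$.*

We use the corruption bound for set disjointness. For $K=4\ell-1$ and $b\in\{0,1\}$, let $\mu_b$ be the uniform distribution on pairs $(H,A)$ of $\ell$-subsets of $[K]$ with $|H\cap A|=b$.

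**Lemma 6 (Razborov, 1992).** *There are constants $c_1,c_2\in(0,1)$ such that, for all sufficiently large $K=4\ell-1$ and all families $\mathcal H,\mathcal A$ of $\ell$-subsets,*
$$\mu_1(\mathcal H\times\mathcal A)\ge c_1\mu_0(\mathcal H\times\mathcal A)-2^{-c_2K}.$$

*Proof of Lemma 5.* Let $n$ be large. Set
$$m=\lfloor n/4\rfloor\ge n/5,\qquad g=\Big\lceil\frac{85\kappa^2}{\alpha\beta^2}\Big\rceil,$$
and let $K=4\ell-1$ be the least integer of this form with $K\ge3C/c_2$.

Suppose that $sC\le c_3n/g^2$ for a sufficiently small absolute constant $c_3>0$. Since $s\ge\log n$, we then have $gK+1\le n/4$ and $\nu:=m/(g\ell)\ge6\ln n$. We derive a contradiction.

**The Graph.** Choose a uniform $\ell$-subset $H\subseteq[K]$. Independently for each $i\le m$, let $y_i=1$ with probability $1/g$ and $y_i=0$ otherwise, and draw $A_i$ from $\mu_{y_i}(\cdot\mid H)$. The graph has four kinds of nodes, all with fixed identifiers.

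- There are $g$ *columns* for each element of $[K]$. The columns of elements of $H$ are called *hubs*.
- There are $m$ *rows*. Row $r_i$ is adjacent to all columns of the elements of $A_i$.
- One *root* is adjacent to all columns.
- The remaining nodes, at least $2m$ of them, are *leaves*. They are divided as evenly as possible among the hubs, by a rule that depends only on $H$.

This graph is simple and connected. Each hub has at least $\lfloor2\nu\rfloor\ge\nu$ leaves.

**PageRank Reveals the Bits.** Given $H$, a row is adjacent to a given hub with probability $1/(g\ell)$. It is adjacent to any other given column with probability at least $(\ell-1)/(3\ell-1)\ge0.3$. So with probability $1-o(1)$, every hub is adjacent to at most $2\nu$ rows and every other column has degree at least $m/4$. Assume this holds.

If $y_i=0$, all neighbors of $r_i$ have degree at least $m/4$. By (1),
$$\pi(r_i)\le\frac1n+\frac4m\le\frac{21}n .$$
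A hub with $W$ leaves has PageRank at least $\alpha\beta W/n$ and degree at most $4W$. If $y_i=1$, then $r_i$ is adjacent to $g$ hubs, so
$$\pi(r_i)\ge\frac{\alpha\beta^2g}{4n}>\frac{21\kappa^2}{n}.$$
Let row $i$ *guess* $1$ if $\hat\pi(r_i)>21\kappa/n$, and $0$ otherwise. A $\kappa$-approximation makes every guess equal to $y_i$.

**Short Histories Rarely Exclude a Hub.** Fix the random coins so that the algorithm meets its three guarantees with probability at least $1/2$ over our random graph. Extend every program arbitrarily to message sequences that it would otherwise never receive.

The *history* of a row consists of the messages it sends and receives, together with its guess. A history is *short* if its messages have total length at most $C$. Each row has at most $2^{C+2}$ short histories.

For a history $\chi$, let $\mathcal A_{i,\chi}$ be the set of inputs $A_i$ on which row $i$, given the incoming messages of $\chi$, produces exactly the outgoing messages and the guess of $\chi$. This set does not depend on $H$. Call a short history *revealing for $H$* if
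$$\mu_1(\mathcal A_{i,\chi}\mid H)<\frac{c_1}2\,\mu_0(\mathcal A_{i,\chi}\mid H),$$
and let $\mathcal H_{i,\chi}$ be the family of these sets $H$. The marginal of $H$ is uniform under both $\mu_0$ and $\mu_1$. Summing the inequality over $\mathcal H_{i,\chi}$ and applying Lemma 6 therefore gives
$$\mu_0(\mathcal H_{i,\chi}\times\mathcal A_{i,\chi})\le\frac2{c_1}2^{-c_2K}.$$

Call row $i$ *exposed* if $y_i=0$ and $A_i\in\mathcal A_{i,\chi}$ for some $\chi$ that is revealing for $H$. By a union bound, this has probability at most $(8/c_1)2^{-2C}=o(1)$. Thus, with probability $1-o(1)$, at most $m/10$ rows are exposed and at most $m/10$ rows have $y_i=1$.

Call a row *uncertain* if its history is short, is not revealing for $H$, and has guess $0$. When the load guarantee holds, at least $m/2$ rows have short histories. Hence the following event $\mathcal G$ has probability at least $1/4$: every column sends at most $s$ bits, at least $0.3m$ rows are uncertain, and all guesses are correct.

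**The Columns Cannot Make Up the Difference.** Together, the columns know the whole graph, so we restrict them only through the length of their messages. Let $S$ list all messages sent by columns. On $\mathcal G$ there are at most $2^{gK(s+1)}$ possible lists.

For a fixed list $S$, let $\Pi_S$ be the modified algorithm in which the columns send $S$ regardless of their inputs and incoming messages. Whenever the original execution produces $S$, it coincides with the execution of $\Pi_S$.

In $\Pi_S$, the behavior of every party other than a row is determined by $H$ and the messages it receives. Fix $H$ and a tuple $(\chi_1,\dots,\chi_m)$ of histories that occurs. By induction on the rounds, this tuple occurs exactly on the product set $\prod_i\mathcal A_{i,\chi_i}$. Conditioned on $H$ and these histories, the bits $y_i=|H\cap A_i|$ are therefore independent.

For an uncertain row, Bayes' rule gives
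$$\Pr[y_i=1\mid H,\chi_1,\dots,\chi_m]\ge\frac{c_1/(2g)}{c_1/(2g)+1-1/g}\ge\frac{c_1}{2g}.$$
So the probability that $\Pi_S$ has at least $0.3m$ uncertain rows, all guessing correctly, is at most $\exp(-0.15c_1m/g)$. A union bound over $S$ yields
$$\frac14\le\Pr[\mathcal G]\le2^{gK(s+1)}\exp(-0.15c_1m/g).$$
Since $K=O(C)$, this forces $sC=\Omega(n/g^2)$ with an absolute constant. For small enough $c_3$ this is a contradiction. As $g=O(\kappa^2)$, the lemma follows. □

**Theorem 3.** *Fix $\alpha\in(0,1)$ and charge messages as in Section 2. Suppose that on every connected undirected $n$-node graph, with probability at least $1/2$, an algorithm computes a $\kappa$-approximation within the budgets below, each of which is at least $\log n$. Then, regardless of the number of rounds:*

1. *in the clique, peak load $\Lambda$ and average load $\lambda$ satisfy $\Lambda\lambda=\Omega(n/\kappa^4)$, and $\Lambda=\Omega(\sqrt n/\kappa^2)$;*
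2. *in the server model, upload $U$ and download $D$ satisfy $U(U+D)=\Omega(n/\kappa^4)$.*

*Proof.* For part 1, apply Lemma 5 with $(s,C)=(\Lambda,10\lambda)$, using Markov's inequality, and then with $(s,C)=(\Lambda,\Lambda)$. For part 2, take $(s,C)=(U,U+D)$. □

In the node-capacitated clique, each node can send and receive $O(\log n)$ words per round.

**Corollary 1.** *For the inputs and parameters of Section 2, the worst-case randomized round complexity of PageRank in the node-capacitated clique is $\tilde\Theta(\sqrt n)$.*

*Proof.* A server can simulate $r\le n$ rounds with upload and download $O(r\log^2n)$. Theorem 3 gives $r=\Omega(\sqrt n/\log^2n)$.

Conversely, use Theorem 1 with $\lambda=\sqrt n$. Replace each round by a window of $\tilde O(\sqrt n)$ rounds, and send each word at an independent uniform time in its window. For a long enough window, Chernoff bounds show that the capacities are respected w.h.p. □

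## 6. Conclusion

For constant restart probability and inverse-polylogarithmic error, the worst-case peak load of PageRank is $\tilde\Theta(\sqrt n)$. Lowering the peak load from $n$ towards this value raises the total communication by the same factor, up to polylogarithmic terms. With a server and shared randomness, a download of $\sqrt n$ bits is essentially no more useful than a polylogarithmic one.

Two cases remain open. We do not determine the dependence on a polynomially small error $\epsilon$. Also, our hard graphs for peak load $\sqrt n$ have $\Theta(n^{3/2})$ edges, so much sparser graphs may admit a smaller load.

## A. More Details for Algorithm 2

Let $\lambda\ge n^\delta$. We use the following standard fact (Goodrich, 1999; Goodrich et al., 2011). If each of $n$ machines holds at most $Z$ records, where $Z\ge n^\delta$, the machines can sort the records and compute prefix sums in $O(1)$ rounds, each sending and receiving $O(Z)$ words. Consequently, they can perform a batch of $O(nZ)$ concurrent table lookups, or sum $O(nZ)$ values by key, within the same bounds.

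By (2) and (3), the $J$ trials of one iteration have $\tilde O(n\lambda)$ slots. We store them in a table spread evenly over the nodes, with $Z=\tilde O(\lambda)$. A prefix sum over the quotas gives each node the address range of its slots.

**Choosing the Pointers.** Call $u$ heavy if $q(u)>6kn/\lambda+4\Gamma\lambda$. A light node has $\tilde O(n/\lambda)$ slots. It samples an out-neighbor for each slot and sends the slot's name and this sample to the node that stores it. These messages have $\tilde O(n\lambda)$ bits in total.

By (3), a heavy node has $p(u)>n/\lambda$, so there are at most $\lambda/\alpha$ heavy nodes. Each announces its identifier, degree, quota and address range. Every node $v$ then creates a record $(u,v)$ for each of its $O(\lambda)$ heavy in-neighbors. Sorting these records produces the adjacency arrays of all heavy nodes, at positions that everyone can compute from the announcements. Each slot of a heavy node looks up a uniform entry of the appropriate array.

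Every slot now has its sampled neighbor $v$. It looks up the quota and address range of $v$ and chooses its pointer.

**Following the Pointers.** Pointer doubling computes the $2^j$-th successor of every slot, for all $2^j<L$ for which it exists, in $O(\log L)$ batches of lookups. Another $O(\log L)$ batches find the position of every layer-0 path in every layer $t$, using the binary expansion of $t$.

We then sum the weights by trial, layer and node. The quotas are polynomially bounded powers of two, so each sum is represented exactly in one word. Each node receives its $JL$ sums and computes $\hat p$ locally.

An iteration thus takes $O(\log L)=O(\log\log n)$ rounds, with peak load $\tilde O(n/\lambda)$ and average load $\tilde O(\lambda)$.
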